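# Decision-based model selection with a random sample size: an eighth-root law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker fits $K$ models to one data set and wants to implement the resulting decision that earns the most. We determine how well this can be done, in the worst case over models and distributions, in the newsvendor problem with real-valued demand and features from a known non-atomic distribution. If the sample size is Poisson with mean $n$, the minimax regret has exact order $\min\{1,(\log K)^{1/4}n^{-1/8}\}$. For any log-concave sample size independent of the data, the order depends on its standard deviation and not on its mean. An explicit method attains this rate, and its guarantee holds for all rewards with a bounded inner-product form. Our main result is the matching lower bound, which holds even for methods that know the models and have unlimited computing time. We also determine how often the models must be refitted when they are available only as black boxes.

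*Keywords:* Model selection; Data-driven optimization; Minimax regret; Newsvendor problem

## 1. Introduction

### 1.1. Motivation

A firm that fits several models to its data obtains several recommended decisions, and can implement only one. Den Boer and Sierag (2021) argue that it should aim for the recommendation with the highest true expected reward for the data set at hand. They propose a resampling criterion, DBMS, and prove that it is consistent when the parameter estimates and the decisions converge. They leave open the derivation of worst-case guarantees and of lower bounds that apply to every method, and suggest the newsvendor problem as a place to start.

The difficulty is that the recommendations have already used all the data. Scoring them on the same data rewards overfitting. A holdout set scores other decisions, namely those computed from fewer data, and a solver or heuristic may respond to one extra observation with an entirely different answer. An accurate estimate of the correct model would settle the matter, but simple models are attractive precisely when no such estimate is available.

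This paper studies what can be guaranteed when nothing is assumed about the models, their estimators, their optimization algorithms, or the relation between features and outcomes.

### 1.2. Literature

*Evaluating data-driven decisions.* The optimism of in-sample evaluation is known as the optimizer's curse (Smith & Winkler, 2006; see also Bastani, Bastani, & McLaughlin, 2026). Besbes, Phillips, and Zeevi (2010) test a model by the quality of its decisions. Gupta, Huang, and Rusmevichientong (2024) debias in-sample performance in structured large-scale problems. Guarantees for cross-validation typically require stability (Bousquet & Elisseeff, 2002; Kearns & Ron, 1999). We impose no such conditions on the models.

*Impossibility results.* Luo and Barber (2024) establish limits for black-box tests of the average performance of an algorithm. Nachum, Urbanke, and Weinberger (2025) establish limits for cross-validation.

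Closest to our work are Gastpar, Nachum, Shafer, and Weinberger (2024). They show that, at one prescribed sample size, the loss of certain learning rules cannot be estimated to within a constant, even by an estimator that knows the rule. Elder (2016) uses error-correcting codes to create a related kind of posterior uncertainty. The fixed-sample-size case of our theorem is an analogue of these results. Such constructions are tuned to a single sample size, whereas ours must remain hard over a whole range of sizes.

*Ideas used in the proofs.* Our method adapts online least squares (Cesa-Bianchi, Long, & Warmuth, 1996), which Foster and Rakhlin (2020) use to obtain dimension-free $T^{3/4}$ regret in contextual bandits. Repeatedly correcting one surrogate on a badly answered query is familiar from Hardt and Rothblum (2010) and Hébert-Johnson, Kim, Reingold, and Rothblum (2018).

The lower bound draws on sparse superposition codes (Joseph & Barron, 2012) and on random weights as in the isolation lemma (Mulmuley, Vazirani, & Vazirani, 1987). It also uses the telescoping argument behind the pinning lemma (Montanari, 2008; Raghavendra & Tan, 2012) and the variance inflation of least squares near interpolation (Hastie, Montanari, Rosset, & Tibshirani, 2022). Its last step follows Assouad's method (Yu, 1997).

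### 1.3. Contributions

Suppose that the feature distribution is known and that the sample size $\tau$ is log-concave and independent of the data. Let $\rho=\max_t\mathbb P(\tau=t)$. For the newsvendor problem with non-atomic features and real-valued demand, we show that the minimax regret of selecting among $K$ models, using $q$ refits, has order
$$\min\big\{1,\ (\rho\log K)^{1/4}+(q+1)^{-1/2}\big\}.$$
The bounds match up to constants in all three parameters.

The main contribution is the lower bound $(\rho\log K)^{1/4}$ when the sample size is concentrated around a much larger mean. With Poisson arrivals, a method has about $n$ observations while their number varies by only about $\sqrt n$. We show that, in the worst case, such a method does no better in order than one that has only about $\sqrt n$ observations in total, with the same variability. This yields the exponent $1/8$.

The same exponent appears when each of $N$ products with fixed real-valued demands is sampled with probability $1/2$. As a by-product, we find that revealing each of $N$ random variables in $[0,1]$ with probability $1/2$ leaves a conditional covariance matrix whose expected operator norm has worst-case order $N^{3/4}$. We are not aware of earlier published lower bounds with these exponents.

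### 1.4. Organization of the paper

Section 2 contains the framework, the selection criterion and the main theorem. Section 3 proves the theorem and discusses its assumptions. Section 4 works out several sampling designs, and Section 5 concludes.

## 2. Model selection with refits

### 2.1. Mathematical framework

Each customer has features $c$, drawn from a known distribution $\mu$ on a standard Borel space, and an outcome $y$. The conditional distribution of $y$ given $c$ is unknown and unrestricted. Action $a$ earns reward
$$\mathfrak r(a,y)=\langle\phi(a),\psi(y)\rangle,\qquad \|\phi(a)\|\le1,\quad\|\psi(y)\|\le1, \tag{1}$$
for known maps $\phi,\psi$ into a separable Hilbert space $\mathcal H$. Additive terms that depend only on $y$ do not affect comparisons and are dropped. All maps are assumed measurable.

A *decision* $x$ maps features to actions. Let $\Theta$ be the unit ball of $L^2(\mu;\mathcal H)$, and write $\phi(x)\in\Theta$ for $c\mapsto\phi(x(c))$. The expected reward of $x$ is $r(x,\theta^*)$, where
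$$r(x,\theta):=\langle\phi(x),\theta\rangle,\qquad \theta^*(c):=\mathbb E[\psi(y)\mid c].$$

Our leading example is the *newsvendor problem* with features (Ban & Rudin, 2019). The order $a$ and the demand $y$ lie in $[0,1]$, and the cost is $h(a-y)^++b(y-a)^+$ with $b,h\in(0,1]$. The negative of the cost equals
$$-by+\int_0^a\big(b\mathbf 1\{y>u\}-h\mathbf 1\{y\le u\}\big)\,\mathrm du ,$$
so (1) holds with $\mathcal H=L^2[0,1]$. We write $\gamma:=\min\{b,h\}$.

Personalized assortment selection from a finite list also fits, if past assortments were drawn uniformly from the list. Let $y$ consist of the offered assortment $a'$ and its revenue $R\in[0,1]$, and take $\phi(a)=e_a$ and $\psi(y)=Re_{a'}$, with $e_a$ the unit vectors. Then $r(x,\theta^*)$ is the expected revenue divided by the length of the list.

Let $(c_i,y_i)_{i\ge1}$ be i.i.d., and let $d_t$ consist of the first $t$ pairs. The decision maker observes $d_\tau$. The sample size $\tau$ is independent of the pairs and has a known log-concave probability mass function $f$. That is, the support of $f$ is an interval of nonnegative integers and $f(t)^2\ge f(t-1)f(t+1)$. Then
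$$\rho:=\max_t f(t)\asymp(1+\operatorname{Var}\tau)^{-1/2} \tag{2}$$
(Bobkov, Marsiglietti, & Melbourne, 2022). Throughout, $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend at most on $b$ and $h$.

A model together with its estimator and optimization algorithm defines a map from data sets to decisions, which we call a *pipeline*. There are $K\ge2$ arbitrary pipelines, and $x_t^{(k)}$ denotes the output of pipeline $k$ on $d_t$. A *selector* returns a possibly randomized index $\hat k$. Following the target of den Boer and Sierag (2021), we define
$$\mathrm{Regret}:=\mathbb E\Big[\max_k r(x_\tau^{(k)},\theta^*)-r(x_\tau^{(\hat k)},\theta^*)\Big].$$

A *refit* runs all pipelines on one data set of the selector's choice. A selector *with $q$ refits* sees $d_\tau$, the decisions $x_\tau^{(k)}$, and the results of at most $q$ adaptively chosen refits. It has no other knowledge of the pipelines. Define
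$$R_q^*:=\inf_{\substack{\text{selectors with}\\ q\text{ refits}}}\ \sup_{\text{pipelines}}\ \sup_{\text{distributions}}\mathrm{Regret},\qquad R_\infty^*:=\sup_{\text{pipelines}}\ \inf_{\text{selectors}}\ \sup_{\text{distributions}}\mathrm{Regret}.$$
In $R_\infty^*$ the selector knows the pipelines completely, so $R_\infty^*\le R_q^*$.

### 2.2. A calibrated selection criterion

DBMS maximizes $r(x_\tau^{(k)},\hat\theta)$ over $k$, with $\hat\theta$ a resampled estimate of $\theta^*$. We keep this form, but ask only that $\hat\theta$ predict the rewards of the decisions that the pipelines tend to produce.

Let $B:=\lceil\sqrt{\log(2eK)/\rho}\,\rceil$. A *calibration step at size $t$* updates a given $\theta\in\Theta$. It refits the pipelines on $d_t$ and computes, from the next $B$ observations,
$$\hat\Delta_k:=\frac1B\sum_{i=t+1}^{t+B}\mathfrak r\big(x_t^{(k)}(c_i),y_i\big)-r(x_t^{(k)},\theta). \tag{3}$$
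With $k^\circ$ the smallest maximizer of $|\hat\Delta_k|$, it replaces $\theta$ by the projection of $\theta+\hat\Delta_{k^\circ}\phi(x_t^{(k^\circ)})$ onto $\Theta$.

Draw $J$ uniformly from $\{0,\dots,q\}$. Starting from $\theta=0$, perform $J$ calibration steps, at sizes $\tau-JB,\dots,\tau-B$, skipping negative sizes. Call the result $\hat\theta$, and select
$$\arg\max_k\ r(x_\tau^{(k)},\hat\theta). \tag{CAL}$$
Since $\hat\theta$ is a linear combination of at most $q$ vectors $\phi(x)$, the method uses $\mu$ only to compute inner products between decisions.

Our main result shows that this criterion is optimal up to a constant factor.

**Theorem 1.** *Consider the newsvendor problem with known non-atomic $\mu$ and a log-concave sample size independent of the data. For all $K\ge2$ and $q\in\{0,1,\dots\}\cup\{\infty\}$,*
$$R_q^*\asymp\min\big\{1,\ (\rho\log K)^{1/4}+(q+1)^{-1/2}\big\}.$$

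The proof is completed in Section 3.3.

## 3. Discussion and analysis

### 3.1. Performance of the calibrated criterion

Our first result holds for every reward of the form (1).

**Proposition 1.** *In the framework of Section 2.1, the criterion CAL with $q$ refits satisfies*
$$\mathrm{Regret}\le2\,\mathbb E\max_k\big|r(x_\tau^{(k)},\hat\theta)-r(x_\tau^{(k)},\theta^*)\big|\le12\big(\rho\log(2eK)\big)^{1/4}+\frac3{\sqrt{q+1}}.$$

**Proof.** The first inequality holds because $\hat k$ maximizes the estimated reward.

Consider a calibration step at size $t$ that turns a $d_t$-measurable $\theta$ into $\theta'$. Put
$$\Delta_k:=\langle\phi(x_t^{(k)}),\theta^*-\theta\rangle,\qquad D:=\max_k|\Delta_k|,\qquad \Xi:=\max_k|\hat\Delta_k-\Delta_k|.$$
Projection does not increase the distance to $\theta^*$, and $\|\phi(x)\|\le1$. Hence
$$\|\theta'-\theta^*\|^2-\|\theta-\theta^*\|^2\le\hat\Delta_{k^\circ}^2-2\hat\Delta_{k^\circ}\Delta_{k^\circ}\le\Xi^2-\Delta_{k^\circ}^2 .$$
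The choice of $k^\circ$ gives $D\le|\Delta_{k^\circ}|+2\Xi$, so $D^2\le2\Delta_{k^\circ}^2+8\Xi^2$. Hoeffding's inequality, applied conditionally on $d_t$, gives $\mathbb P(\Xi^2>u)\le2Ke^{-Bu/2}$, and thus $\mathbb E\Xi^2\le2\log(2eK)/B$. It follows that
$$\mathbb ED^2\le2\,\mathbb E\big[\|\theta-\theta^*\|^2-\|\theta'-\theta^*\|^2\big]+20\log(2eK)/B. \tag{4}$$

For each $s\in\mathbb Z$, let $\theta_{s,0}=0$. Obtain $\theta_{s,j+1}$ from $\theta_{s,j}$ by a calibration step at size $s+jB$ on the infinite data sequence, leaving it unchanged if this size is negative. Put $\Gamma_{s,j}:=\mathbb E\|\theta_{s,j}-\theta^*\|^2$, so that $\Gamma_{s,0}\le1$ and $\Gamma_{s,j}\le4$.

We have $\hat\theta=\theta_{\tau-JB,J}$. The pair $(\tau-JB,J)$ is independent of the data and equals $(s,j)$ with probability $f(s+jB)/(q+1)$. Since $f$ is unimodal, $\sum_t(f(t)-f(t-1))^+=\rho$. Summation by parts therefore yields
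$$\sum_s\sum_{j=0}^q\frac{f(s+jB)}{q+1}(\Gamma_{s,j}-\Gamma_{s,j+1})\le\frac1{q+1}+4\sum_t\big(f(t)-f(t-B)\big)^+\le\frac1{q+1}+4B\rho.$$
By (4), the maximal error in the proposition has second moment at most
$$\frac2{q+1}+8B\rho+\frac{20\log(2eK)}B\le\frac2{q+1}+36\sqrt{\rho\log(2eK)} .$$
Taking square roots completes the proof. □

### 3.2. A lower bound for all selectors

#### 3.2.1. Intuition

Suppose that $\tau$ is uniform on $\{n,\dots,n+T-1\}$ and that we want to force regret $\varepsilon$. At a typical sample size, the data must leave open a yes-or-no question that is worth $\varepsilon$. About $\varepsilon^{-2}$ further observations settle such a question, so about $T\varepsilon^2$ questions must be open one after another. Their squared sizes add up to $T\varepsilon^4$, and this sum must stay bounded. This suggests $\varepsilon\approx T^{-1/4}$.

There are two obstacles. First, the questions are probed by the same observations, so settling one may settle the others. Section 3.2.2 constructs a prior for which this does not happen.

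Second, the first $n$ observations have the same distribution as the later ones. When $n\gg T$, they should already have settled every question. In Section 3.2.3 we absorb all but $O(T)$ observations in nuisance parameters. Fitting these parameters magnifies the remaining uncertainty and the noise by the same factor, so each question keeps its share of the prediction error.

#### 3.2.2. A prior that keeps questions open

Fix integers $1\le\ell\le S$, and put
$$w:=\big\lceil32\sqrt{S/\ell}\,\big\rceil,\qquad m:=4\ell w,\qquad M:=1+\lfloor2^w/(8w)\rfloor. \tag{5}$$
Split the coordinates of $\mathbb R^{mM}$ into $m$ sections of size $M$. For $j\le m$ and $i\le M$, draw independently:

- a position $\alpha_j$, uniform on $\{1,\dots,M\}$;
- a true label $\Lambda_j$, uniform on $\{1,\dots,w\}$;
- decoy labels $\lambda'_{ji}$, with $\mathbb P(\lambda'_{ji}=l)=2^l/(2^{w+1}-2)$ for $l=1,\dots,w$.

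The unknown unit vector $\beta$ has entries $\beta_{ji}=m^{-1/2}\mathbf 1\{i=\alpha_j\}$. The public labels are $\lambda_{ji}=\Lambda_j$ if $i=\alpha_j$, and $\lambda_{ji}=\lambda'_{ji}$ otherwise. By Bayes' rule, the positions are independent given $\lambda$, with $\mathbb P(\alpha_j=i\mid\lambda)\propto2^{-\lambda_{ji}}$.

A *measurement* is a pair $(g,\langle g,\beta\rangle+z)$, with fresh independent $g\sim N(0,I)$ and $z\sim N(0,1)$. Let $\mathcal F_\nu$ be generated by $\lambda$ and the first $\nu$ measurements. Call coordinate $(j,i)$ *undecided* if $\mathbb P(\alpha_j=i\mid\mathcal F_\nu)\in[1/3,2/3]$. Let $E_\nu\in\mathcal F_\nu$ be the event that at least $\ell$ coordinates are undecided.

The next result shows that this event remains likely as measurements accumulate.

**Proposition 2.** *There is an absolute constant $C_0$ such that, for every $\mathcal V\subset\{0,\dots,2S\}$ with $T$ elements, $1\le T\le S$,*
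$$\frac1T\sum_{\nu\in\mathcal V}\mathbb P(E_\nu)\ge\frac{T}{C_0S}.$$

**Proof.** Fix $\nu\le2S$. Let $\pi_j$ be the posterior probability $\mathbb P(\alpha_j=i\mid\mathcal F_\nu)$ evaluated at the true position $i=\alpha_j$. Let $Z_\nu$ be the number of sections with $\pi_j\in[1/3,2/3]$. Then $Z_\nu\ge\ell$ implies $E_\nu$. We bound the first two moments of $Z_\nu$.

*Step 1: the first moment.* Let $\mathcal L_j(i)$ be the density of the measurements given $\alpha_j=i$ and the labels of the other sections. Then
$$\frac{\pi_j}{1-\pi_j}=2^{Q_j-\Lambda_j},\qquad\text{where}\quad 2^{-Q_j}:=\sum_{i\ne\alpha_j}2^{-\lambda'_{ji}}\frac{\mathcal L_j(i)}{\mathcal L_j(\alpha_j)}. \tag{6}$$
The variable $Q_j$ does not involve $\Lambda_j$ and is therefore independent of it. Moreover, $\pi_j\in[1/3,2/3]$ if and only if $|Q_j-\Lambda_j|\le1$. Given all underlying variables other than $\Lambda_j$, this event has probability at most $3/w$, and at least $1/w$ if $0\le Q_j\le w$.

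Each likelihood ratio in (6) has mean one given $\alpha_j$ and $\lambda$. Hence
$$\mathbb P(Q_j<0)\le\mathbb E\,2^{-Q_j}=\frac{(M-1)w}{2^{w+1}-2}\le\frac18 .$$

If $Q_j>w$, then (6) and $\lambda'_{ji}\le w$ show that $\alpha_j$ is the unique maximizer of $\mathcal L_j$. This maximizer is computed without the labels of section $j$. Even when all other positions are given, the measurements carry at most
$$\tfrac\nu2\log(1+1/m)\le S/m\le w/4096$$
nats of information about $\alpha_j$. Since $w\ge32$, we have $\log M\ge w/2$. Fano's inequality gives
$$\mathbb P(Q_j>w)\le\frac{w/4096+\log2}{w/2}\le\frac18 .$$
Using $m=4\ell w$, we conclude that
$$3\ell\le\mathbb EZ_\nu\le12\ell. \tag{7}$$

*Step 2: pairs of sections.* For $j'\ne j$, let $\pi_{j|j'}$ be the posterior probability of the true position in section $j$ when the true position in section $j'$ is also given. As in (6), its odds have the form $2^{Q_{j|j'}-\Lambda_j}$, where $Q_{j|j'}$ involves neither $\Lambda_j$ nor $\Lambda_{j'}$. Integrating first over $\Lambda_{j'}$ and then over $\Lambda_j$ gives
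$$\mathbb P\big(\pi_{j'}\in[\tfrac13,\tfrac23],\ \pi_{j|j'}\in[\tfrac15,\tfrac45]\big)\le\frac3w\cdot\frac5w .$$

If instead $\pi_j,\pi_{j'}\in[1/3,2/3]$ and $\pi_{j|j'}\notin[1/5,4/5]$, then $|\pi_{j'}(\pi_{j|j'}-\pi_j)|\ge2/45$. The quantity $\pi_{j'}(\pi_{j|j'}-\pi_j)$ is $m$ times the entry of $A_\nu:=\operatorname{Cov}(\beta\mid\mathcal F_\nu)$ in row $(j,\alpha_j)$ and column $(j',\alpha_{j'})$. Counting both kinds of pairs, we obtain
$$\mathbb EZ_\nu^2\le12\ell+240\ell^2+(45/2)^2m^2\,\mathbb E\operatorname{tr}A_\nu^2. \tag{8}$$

*Step 3: the covariance term.* Condition on $\mathcal F_\nu$. Write $\bar\beta$ for the posterior mean and $A=A_\nu$, and note that $\operatorname{tr}A\le1$. For the next measurement $(g,v)$, put $\xi:=(v-\langle g,\bar\beta\rangle)Ag$. Gaussian moment formulas give
$$\mathbb E\langle\beta-\bar\beta,\xi\rangle=\operatorname{tr}A^2,\qquad\mathbb E\|\xi\|^2=(1+\operatorname{tr}A)\operatorname{tr}A^2+2\operatorname{tr}A^3\le4\operatorname{tr}A^2 .$$
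The estimator $\bar\beta+\xi/4$ thus has mean squared error at most $\operatorname{tr}A-\frac14\operatorname{tr}A^2$. The next posterior mean does at least as well. Telescoping yields $\sum_{\nu\ge0}\mathbb E\operatorname{tr}A_\nu^2\le4$.

*Step 4: conclusion.* Let $\nu$ be uniform on $\mathcal V$. By (5), $m^2\le132^2\ell S$. Together with (8) and Step 3, this gives $\mathbb EZ_\nu^2\le4C_0\ell^2S/T$ for an absolute constant $C_0$. By (7) and the Cauchy–Schwarz inequality,
$$\mathbb P(Z_\nu\ge\ell)\ge\frac{(\mathbb EZ_\nu-\ell)^2}{\mathbb EZ_\nu^2}\ge\frac T{C_0S}. \qquad\square$$

#### 3.2.3. Absorbing the earlier observations

The next proposition is the core of the paper. Its bound does not depend on $n$.

**Proposition 3.** *Consider the newsvendor problem with non-atomic $\mu$. Let $n\ge0$, $T\ge1$ and $K\ge2$, and let $\tau$ be uniform on $\{n,\dots,n+T-1\}$. There are $K$ pipelines and a prior on demand distributions such that every selector, even one that knows both, has prior-averaged regret*
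$$\gtrsim\min\{1,(\log K/T)^{1/4}\}.$$

**Proof.** Let $T_0\ge2$ be an absolute integer constant, chosen in Step 6. Put
$$S:=\max\{T,T_0\},\qquad\ell:=\min\{\lfloor\log_2K\rfloor,\lfloor S/T_0\rfloor\},$$
and draw $(\lambda,\beta)$ as in Section 3.2.2. For now, the pipelines and the selector may depend on $\lambda$.

Let $p:=n-S$ if $n\ge S+2$, and $p:=0$ otherwise. Put $\sigma^2:=1+p/S$. For every possible sample size $t$, the number $\nu:=t-p$ lies in $[0,2S]$, and $\nu\ge S$ if $p>0$. When $p=0$, all $p$-dimensional objects below are omitted.

*Step 1: the demand distribution.* Draw $\zeta\sim N(0,L^2I_p)$ independently, with $L$ large. A non-atomic standard probability space is isomorphic, up to null sets, to any other. We may therefore take the features to be $c=(u,g,\omega)$, with independent $u\sim N(0,I_p)$, $g\sim N(0,I_{mM})$, and $\omega$ uniform on $[0,2\pi)$. With independent noise $z\sim N(0,1)$, let
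$$v:=\langle u,\zeta\rangle+\langle g,\beta\rangle+z .$$
Draw $\chi\in\{0,1\}$ and define the demand by
$$\mathbb P(\chi=1\mid c,v)=\frac{h+\gamma\sin(v/\sigma+\omega)}{b+h},\qquad y:=\tfrac34\chi+\tfrac14\Phi(v),$$
where $\Phi$ is the standard normal cdf. Observing $y$ is equivalent to observing $(\chi,v)$.

For orders in $[1/4,3/4]$, the reward is affine in the order, with conditional expected slope $\gamma\sin(v/\sigma+\omega)$. To a guess $(\zeta',\beta')$ we associate the decision
$$x(c)=\tfrac12+\tfrac14\sin\big((\langle u,\zeta'\rangle+\langle g,\beta'\rangle)/\sigma+\omega\big).$$
Average first over $\omega$ and then over $(u,g,z)$. The expected reward of $x$ exceeds that of the constant order $1/2$ by
$$\frac\gamma8\exp\Big(-\frac{1+\|\zeta-\zeta'\|^2+\|\beta-\beta'\|^2}{2\sigma^2}\Big). \tag{9}$$

*Step 2: the pipelines.* Fix $t$, and write the sample as $\mathbf v=U\zeta+G\beta+\mathbf z$. Let the columns of $P_1$ and $P_2$ be orthonormal bases of the column space of $U$ and of its orthogonal complement, chosen as functions of $U$. By rotation invariance, $P_1^\top[G,\mathbf z]$ and $P_2^\top[G,\mathbf z]$ have i.i.d. standard normal entries, and
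$$U,\quad P_1^\top[G,\mathbf z],\quad P_2^\top[G,\mathbf z],\quad(\lambda,\beta),\quad\zeta\quad\text{are independent.} \tag{10}$$
Since $P_2^\top U=0$, the rows of $(P_2^\top G,P_2^\top\mathbf v)$ are $\nu$ measurements of $\beta$. Define $\mathcal F_\nu$ and $E_\nu$ from these measurements.

We index $2^\ell\le K$ pipelines by $\epsilon\in\{-1,1\}^\ell$, and let any remaining pipelines be duplicates. Outside $E_\nu$, they all order $1/2$. On $E_\nu$, take the first $\ell$ undecided coordinates. Let $\beta_\epsilon$ equal
$$\frac1{2\sqrt m}+\frac{\epsilon_i}{\sqrt\ell}$$
on the $i$th of these, and zero elsewhere. Let $\zeta_\epsilon:=U^+(\mathbf v-G\beta_\epsilon)$, where $U^+$ is the pseudoinverse. Pipeline $\epsilon$ returns the decision associated with $(\zeta_\epsilon,\beta_\epsilon)$. Write $\gamma V_\epsilon/8$ for its value in (9).

Put $\delta_\epsilon:=\beta-\beta_\epsilon$. Let $\epsilon_i^*=1$ if $\beta$ is nonzero on the $i$th chosen coordinate, and $\epsilon_i^*=-1$ otherwise. On that coordinate, $\delta_\epsilon$ equals $\epsilon_i^*/(2\sqrt m)-\epsilon_i/\sqrt\ell$. With $\operatorname{ham}$ denoting Hamming distance, it follows that
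$$\|\delta_\epsilon\|\le3,\qquad\|\delta_\epsilon\|^2-\|\delta_{\epsilon^*}\|^2=\frac{2\operatorname{ham}(\epsilon,\epsilon^*)}{\sqrt{m\ell}}. \tag{11}$$

*Step 3: the design matrix.* Let $\eta_1,\dots,\eta_p$ be the eigenvalues of $(U^\top U)^{-1}$, and put $\kappa:=(1+\sum_i\eta_i)/\sigma^2$. We claim that
$$\mathcal G:=\big\{\tfrac1{12}\le\kappa\le8,\ \ \max_i\eta_i\le16e^2\sigma^2/S\big\}$$
has probability at least $1/4$. This is trivial if $p=0$.

Otherwise $p,\nu\ge2$. For a standard Gaussian $(p+\nu)\times p$ matrix, Halko, Martinsson, and Tropp (2011, Proposition 10.2) give
$$\mathbb E\sum_i\eta_i=\frac p{\nu-1},\qquad\mathbb E\max_i\sqrt{\eta_i}\le\frac{e\sqrt{p+\nu}}\nu .$$
Here $p/(\nu-1)\le2p/S$ and $(p+\nu)/\nu^2\le\sigma^2/S$. By Markov's inequality, each of the two upper bounds in $\mathcal G$ fails with probability at most $1/4$.

The reciprocal of a diagonal entry of $(U^\top U)^{-1}$ is the squared distance from one column of $U$ to the span of the others. It has mean $\nu+1\le3S$. With probability at least $3/4$, the $p$ reciprocals therefore sum to at most $12pS$. In that case the Cauchy–Schwarz inequality gives $\sum_i\eta_i\ge p/(12S)$, so $\kappa\ge1/12$. This proves the claim.

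Put $F:=E_\nu\cap\mathcal G$. By (10), $\mathbb P(F)\ge\mathbb P(E_\nu)/4$.

*Step 4: the rewards.* Condition on $U$, $P_2^\top[G,\mathbf z]$, $\lambda$ and $\beta$, and suppose that $F$ holds. Each $\delta_\epsilon$ is then fixed, and by (10),
$$P_1^\top(G\delta_\epsilon+\mathbf z)\sim N\big(0,(1+\|\delta_\epsilon\|^2)I_p\big).$$
Since $\zeta_\epsilon-\zeta=U^+P_1P_1^\top(G\delta_\epsilon+\mathbf z)$, we obtain
$$1+\|\zeta-\zeta_\epsilon\|^2+\|\delta_\epsilon\|^2=(1+\|\delta_\epsilon\|^2)(1+X_\epsilon), \tag{12}$$
where each $X_\epsilon$ is distributed as $\sum_i\eta_i\xi_i^2$ with i.i.d. standard normal $\xi_i$.

By Laurent and Massart (2000, Lemma 1), for every $s>0$,
$$\Big|X_\epsilon-\sum_i\eta_i\Big|\le2\Big(s\sum_i\eta_i^2\Big)^{1/2}+2s\max_i\eta_i$$
with probability at least $1-2e^{-s}$. On $\mathcal G$ we have $\sum_i\eta_i^2\le128e^2\sigma^4/S$.

Define $\bar V_\epsilon:=\exp(-\kappa(1+\|\delta_\epsilon\|^2)/2)$. By (9), (11) and (12), $|V_\epsilon-\bar V_\epsilon|\le5|X_\epsilon-\sum_i\eta_i|/\sigma^2$. Take a union bound over the $2^\ell$ sign vectors, integrate the tail, and use $\ell\le S$. This gives
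$$\mathbb E\big[\mathbf 1_F\max_\epsilon|V_\epsilon-\bar V_\epsilon|\big]\le C_1\sqrt{\ell/S}\ \mathbb P(F). \tag{13}$$
Moreover, (11) and $1/12\le\kappa\le8$ imply that, on $F$,
$$\bar V_{\epsilon^*}-\bar V_\epsilon\ge\frac{\operatorname{ham}(\epsilon,\epsilon^*)}{C_2\sqrt{m\ell}}. \tag{14}$$
The constants $C_1$ and $C_2$ are absolute and do not depend on $T_0$.

*Step 5: the selector's information.* Generate the variables $\chi$ from independent uniform random numbers. Since $\mathbf v=UU^+\mathbf v+P_2P_2^\top\mathbf v$, the selector's choice $\hat\epsilon$ is a function of:

- the information in $\mathcal F_\nu$;
- $U$, $P_1^\top G$, the phases $\omega$, and independent randomness;
- the vector $U^+\mathbf v=\zeta+U^+(G\beta+\mathbf z)$.

Let $\tilde\epsilon$ be the value of this function when its last argument is replaced by $\zeta$. By (10), every argument of $\tilde\epsilon$ other than $\mathcal F_\nu$ is then independent of $(\beta,\mathcal F_\nu)$, jointly. On $F$, each chosen coordinate is undecided, so $\tilde\epsilon_i\ne\epsilon_i^*$ with conditional probability at least $1/3$.

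Neither $F$ nor $\epsilon^*$ depends on $\zeta$. Given all other underlying variables, $U^+\mathbf v$ and $\zeta$ are Gaussian with covariance $L^2I$. Their laws are at total variation distance at most $\|U^+(G\beta+\mathbf z)\|/(2L)$. The mean of this bound is at most $\sqrt p/L$, because $\mathbb E\|U^+(G\beta+\mathbf z)\|^2=2\,\mathbb E\sum_i\eta_i\le2p$. Hence, for every selector,
$$\mathbb E\big[\mathbf 1_F\operatorname{ham}(\hat\epsilon,\epsilon^*)\big]\ge\tfrac13\ell\,\mathbb P(F)-\ell\sqrt p/L. \tag{15}$$

*Step 6: conclusion.* The realized regret is nonnegative, and on $F$ it is at least $\gamma(V_{\epsilon^*}-V_{\hat\epsilon})/8$. By (13)–(15), its expectation at sample size $t$ is at least
$$\frac\gamma8\,\mathbb P(F)\Big(\frac{\sqrt{\ell/m}}{3C_2}-2C_1\sqrt{\ell/S}\Big)-\frac{\gamma\sqrt p}{8C_2L}. \tag{16}$$
By (5), $\sqrt{\ell/m}\ge(\ell/S)^{1/4}/12$. By the choice of $\ell$, $\sqrt{\ell/S}\le T_0^{-1/4}(\ell/S)^{1/4}$. Choose $T_0$ so large that the bracket in (16) is at least $(\ell/S)^{1/4}/(72C_2)$.

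Now average over $t$, apply Proposition 2 with $T/S\ge1/T_0$, and take $L$ large. The regret is $\gtrsim(\ell/S)^{1/4}$, and
$$\ell/S\ge\frac1{2T_0}\min\{1,\log K/T\}.$$
Finally, this bound applies to the selector that is Bayes-optimal for each of the finitely many values of $\lambda$. It therefore holds conditionally on at least one value. Fixing that value fixes the pipelines and the prior. □

### 3.3. The number of refits

Our next result shows that a selector needs many refits unless it has other knowledge of the pipelines.

**Proposition 4.** *In the newsvendor problem with non-atomic $\mu$, we have $R_q^*\gtrsim(q+1)^{-1/2}$ for every $K\ge2$ and every distribution of $\tau$.*

**Proof.** Let $m:=2q+3$, and split the feature space into $M$ cells of equal probability. For each cell $i$, draw independent uniform signs $\xi_1(i),\dots,\xi_m(i)$, and let $\operatorname{maj}(i)$ be their majority. Demand in cell $i$ equals one with probability $(h+\gamma\operatorname{maj}(i))/(b+h)$, and zero otherwise.

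For every set $\mathcal D$ of cells, independently draw a uniform index $j_{\mathcal D}\in\{1,\dots,m\}$ and a uniform sign $\epsilon_{\mathcal D}$. On a data set that visits exactly the cells in $\mathcal D$, two pipelines order $1/2$ in those cells. In every other cell $i$ they order, respectively,
$$\tfrac12\pm\tfrac12\epsilon_{\mathcal D}\,\xi_{j_{\mathcal D}}(i).$$
Any further pipelines are duplicates.

Let $\mathcal D_0$ be the set visited by $d_\tau$. By the law of large numbers, the reward of the first pipeline minus that of the second is $\gamma\epsilon_{\mathcal D_0}\kappa_m+o(1)$ in $L^1$ as $M\to\infty$. Here
$$\kappa_m:=\mathbb E\big|\xi_1(1)+\dots+\xi_m(1)\big|/m\ge(3m)^{-1/2},$$
by Hölder's inequality and the second and fourth moments of the sum.

Call a refit a *hit* if it visits a set $\mathcal D\ne\mathcal D_0$ with $j_{\mathcal D}=j_{\mathcal D_0}$. Each new set has a fresh uniform index, so the probability of any hit is at most $q/m\le1/2$.

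Now reverse the sign of $\epsilon_{\mathcal D_0}$, and of $\xi_{j_{\mathcal D_0}}(i)$ for all $i\notin\mathcal D_0$. This preserves the joint distribution, the data and the current decisions. If there is no hit, it also preserves every refit result, and hence the selector's choice. With probability at least $1/4$, the selector therefore picks the pipeline whose sign is opposite to $\epsilon_{\mathcal D_0}$. Its average regret is at least $\gamma\kappa_m/4-o(1)$, and some fixed realization of the pipelines and the demand distribution attains this. □

DBMS uses no refits, and five-fold cross-validation uses five. Proposition 4 implies that, over arbitrary pipelines, the worst-case regret of neither method tends to zero.

**Proof of Theorem 1.** The upper bound follows from Proposition 1, from $R_\infty^*\le\inf_qR_q^*$, and from the boundedness of rewards.

For the lower bound, the set $\{t:f(t)\ge\rho/2\}$ is an interval $\{n,\dots,n+T-1\}$ with $T\le2/\rho$. If $t_0$ is a mode of $f$, then $f(t_0\pm T)<\rho/2$, and log-concavity gives $f(t_0\pm jT)\le2^{-j}\rho$ for all $j\ge0$. Summing over blocks of length $T$ yields $1\le4T\rho$. Thus $f\ge1/(8T)$ on the interval, and Proposition 3 gives
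$$R_q^*\ge R_\infty^*\gtrsim\min\{1,(\rho\log K)^{1/4}\}.$$
Combining this with Proposition 4 completes the proof. □

### 3.4. Further remarks

Under the assumptions of Theorem 1, $\min\{1,(\rho\log K)^{1/4}\}$ is also the minimax order of the largest error in *estimating* the $K$ rewards. Proposition 1 gives the upper bound. More accurate estimates would yield a selector that contradicts the theorem.

The assumption that $\mu$ is known cannot simply be dropped. Take a finite set of sample sizes that carries half the mass of $\tau$. For each such $t$, take an independent copy of the instance in Proposition 3 with $n=t$ and $T=1$. Form a new problem whose features are the feature–demand pairs of all copies, and whose demand is always one. At size $t$, let each pipeline order one minus the cost that its counterpart incurs in copy $t$. The new costs are $b$ times the old ones, so the regret is bounded away from zero for every distribution of $\tau$.

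Proposition 3 does not require infinite precision. Append a uniform variable $\upsilon\in[0,1)$ to the features, and replace $v$ by $(\lfloor Rv\rfloor+\upsilon)/R$. This changes the law of a sample of size $t$ by at most $t/R$ in total variation, and the reward differences by at most $1/R$. Let the demand encode only $\chi$ and $\lfloor Rv\rfloor$, truncated when $|v|>R$. Truncation affects the sample with probability at most $t(pL^2+2)/R^2$. By (16), $L$ and $R$ can be taken polynomial in $n+T$, so polynomially many demand levels suffice.

## 4. Illustrations

### 4.1. Poisson arrivals and repeated selection

Table 1 evaluates Theorem 1 for three distributions of the sample size.

**Table 1.** Minimax regret in the newsvendor problem with known non-atomic feature distribution.

| Sample size | Order of $R_\infty^*$ |
|---|---|
| Fixed at $n$ | $1$ |
| Poisson with mean $n\ge1$ | $\min\{1,(\log K)^{1/4}n^{-1/8}\}$ |
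| Uniform on $\{n,\dots,n+T-1\}$ | $\min\{1,(\log K/T)^{1/4}\}$ |

The second row describes a firm that records Poisson arrivals during a fixed period. For fixed $K$, order $n^{1/4}$ refits are necessary and sufficient to attain the rate.

The third row also describes a firm that starts with $n$ observations and selects a model in each of $T$ periods, observing one new demand per period. For $T\ge\log K$, its minimax cumulative regret against the best model of each period has order $T^{3/4}(\log K)^{1/4}$, however large $n$ is.

### 4.2. A finite catalogue of products

Suppose now that each of $N$ products has a fixed unknown demand in $[0,1]$. A decision specifies an order for every product, and its reward is the average newsvendor reward. The data are the demands of a random sample of distinct products, listed in random order. We define $R_\infty^*$ as before, with the supremum taken over demand vectors.

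In the second design below, the number of draws is fixed and only the number of distinct products is random.

**Proposition 5.** *Let $K\ge2$, and let $N$ exceed a constant that depends only on $b$ and $h$.*

*(i) If each product is sampled independently with probability $1/2$, then*
$$R_\infty^*\asymp\min\{1,(\log K)^{1/4}N^{-1/8}\}.$$

*(ii) If the sample consists of the distinct products among $n$ independent uniform draws, $1\le n\le N$, then*
$$R_\infty^*\asymp\min\{1,(\sqrt N\log K/n)^{1/4}\}.$$

**Proof.** In both designs the sample consists of the first $\tau$ entries of a uniform permutation, with $\tau$ independent of the permutation. In (i), $\tau$ is binomial and $\rho\asymp N^{-1/2}$.

In (ii), $f(t)$ is proportional to $N(N-1)\cdots(N-t+1)$ times a Stirling number of the second kind. Both factors are log-concave in $t$ (Lieb, 1968). With $a=n/N\le1$, the occupancy variance formula gives
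$$\operatorname{Var}\tau=Ne^{-a}\big(1-(1+a)e^{-a}\big)+O(1).$$
By (2), $\rho\asymp\min\{1,\sqrt N/n\}$. It remains to show that $R_\infty^*\asymp\min\{1,(\rho\log K)^{1/4}\}$ in both designs.

For the upper bound, modify the reward estimate in (3). Count the first $t$ products exactly, and use the batch average for the other $N-t$. In the analysis, use all remaining products if fewer than $B$ remain, and make no update at sizes above $N$. Hoeffding's inequality also holds for sampling without replacement (Hoeffding, 1963). Hence (4) and the rest of the proof of Proposition 1 apply unchanged.

For the lower bound, consider the interval in the proof of Theorem 1. It has length $O(\sqrt N)$ and probability at least $1/8$. By Chebyshev's inequality it lies within $O(\sqrt N)$ of $\mathbb E\tau\le(1-1/e)N+1$. For large $N$, all its sample sizes thus satisfy $t\le3N/4$, and $S\le N$.

Draw the $N$ feature–demand pairs i.i.d. from the instance in Proposition 3, and make the features public along with $\lambda$. Let the pipelines order $1/2$ for sampled products and act as before on the others. The features of unsampled products are independent of the sample and the parameters, so (15) remains valid.

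Given the sample and the parameters, the gains of pipeline $\epsilon$ over the order $1/2$ on the unsampled products are bounded and i.i.d., with mean $\gamma V_\epsilon/8$. There are at least $N/4$ of them. By Hoeffding's inequality, the expected largest deviation over $\epsilon$ of their averages from these means is $\lesssim\sqrt{\ell/N}\le\sqrt{\ell/S}$. Thus (16) holds with a larger $C_1$, depending on $\gamma$, and an extra factor $(N-t)/N\ge1/4$. Choose $T_0$ accordingly, and fix the public variables at values for which the Bayes regret is at least its average. □

Our last result determines the sharp form of the pinning lemma, in expected operator norm, when variables are revealed at a fixed rate.

**Proposition 6.** *Let $X$ be a random vector in $[0,1]^N$. Reveal each coordinate independently with probability $1/2$, and let $A$ be the conditional covariance matrix of $X$ given what is revealed. For large $N$, the supremum of $\mathbb E\|A\|_{\mathrm{op}}$ over all distributions of $X$ has order $N^{3/4}$.*

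**Proof.** The upper bound is the usual pinning argument. Let $A_t$ be the conditional covariance after revealing $t$ random coordinates. By linear regression, revealing coordinate $j$ lowers the expected trace by at least $4\sum_i(A_t)_{ij}^2$. Averaging over $j$ and telescoping gives $\sum_t\mathbb E\operatorname{tr}A_t^2\le N^2/16$. Binomial probabilities are $O(N^{-1/2})$, so $\mathbb E\|A\|_{\mathrm{op}}^2\lesssim N^{3/2}$.

For the lower bound, take the prior from Proposition 5(i) with $K=2$ and $b=h=1$. The difference between the two rewards is an affine function of $\chi=(\chi_1,\dots,\chi_N)$. Its coefficients are determined by the data and are at most $1/N$ in absolute value. The selector that follows the sign of its conditional mean has regret at most its expected conditional standard deviation. Therefore
$$N^{-1/8}\lesssim N^{-1/2}\,\mathbb E\|\operatorname{Cov}(\chi\mid\text{data})\|_{\mathrm{op}}^{1/2},$$
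and Jensen's inequality gives $\mathbb E\|\operatorname{Cov}(\chi\mid\text{data})\|_{\mathrm{op}}\gtrsim N^{3/4}$.

For $0<s\le1/4$, the variable $X_i:=(1-s)\chi_i+s\Phi(v_i)$ reveals the same information as the demand of product $i$. Its conditional covariance matrix converges uniformly to that of $\chi$ as $s\downarrow0$, which completes the proof. □

## 5. Concluding remarks

With a known feature distribution, rewards of the form (1) and a sufficiently variable sample size, a nearly best decision can be selected without any assumption on the models. The models can still use all the data. In the newsvendor problem with non-atomic features and real-valued demand, we have determined both the attainable regret and the required number of refits, up to constants.

The rate is slow: $n^{-1/8}$ under Poisson arrivals. The pipelines in our lower bounds are constructed to be difficult, and the constants are small, so the results do not predict poor performance on everyday models. They show that any faster guarantee must rest on further assumptions about the models or the demand distribution.

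Two questions remain open. Our main lower bound uses a number of demand levels that grows with the sample size, and we do not know whether the exponent $1/8$ is optimal for binary outcomes. We have also assumed that the selected decisions do not influence the data. Censored demand and other forms of bandit feedback require a separate analysis.
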